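# Flat spacetimes whose reflexive temporal logic is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch and McLean proved that the basic temporal logic of Minkowski spacetime with at least two space dimensions is EXPTIME-hard, using a criterion that applies to any transitive, confluent frame containing a suitable copy of the binary tree. We show that the bound given by their criterion is attained by real flat spacetimes that differ from Minkowski spacetime only in the shape of the light cone. With reflexive lightspeed-or-slower accessibility, the temporal logic is $\mathbf{S4.2}_t$, and is EXPTIME-complete, for the tetrahedral cone in three space dimensions, for some cones arbitrarily close to the round one in four or more, and for every polyhedral cone in nine or more. By contrast, the triangular cone in two space dimensions has an undecidable logic. Thus the temporal logic of $\mathbb R^n$ under the reflexive coordinatewise order, known to be PSPACE-complete for $n=2$, is undecidable for $n=3$ and EXPTIME-complete for every $n\geq4$.

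## 1 Introduction

The causal order of a flat spacetime is determined by the velocities at which signals may travel. In special relativity these velocities form a Euclidean ball. Varying this set lets us ask how much of the difficulty of temporal reasoning is due to the dimension of spacetime, and how much to the shape of its light cones.

Let $B\subseteq\mathbb R^m$ be a *convex body*, that is, a compact convex set with nonempty interior. We write $\mathbb M_B$ for the frame $(\mathbb R^{m+1},\le_B)$, where
$$(x,t)\le_B(y,t')\iff t\le t'\text{ and }y-x\in(t'-t)B.$$
When $B$ is the unit ball, this is Minkowski spacetime with reflexive lightspeed-or-slower accessibility. We write $\mathbb O^n$ for $\mathbb R^n$ with the reflexive coordinatewise order. When $B$ is a simplex, a linear change of coordinates identifies $\mathbb M_B$ with $\mathbb O^{m+1}$. In particular, $\mathbb O^2$ is two-dimensional Minkowski spacetime.

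Our formulas are those of Prior's tense logic, with the Boolean connectives, the future and past diamonds $\mathbf F$ and $\mathbf P$, and their duals $\mathbf G$ and $\mathbf H$. The *temporal logic* of a frame is the set of formulas valid on it.

Without $\mathbf P$, the logic of reflexive Minkowski spacetime is $\mathbf{S4.2}$ for every $m\ge1$. This is due to Goldblatt [3], and Suzuki [12] has recently extended it to strong completeness. With $\mathbf P$, Hirsch and Reynolds [7] proved PSPACE-completeness for $m=1$ and conjectured undecidability for $m=2$. For $m=1$ there is also a PSPACE-completeness theorem for slower-than-light accessibility [5] and an axiomatisation of the irreflexive frame [4]. Undecidability is known on $\mathbb R^2$ when the two axes have separate modalities [10], and when signals travel at exactly lightspeed [11].

For $m\geq2$, the best published bound we know of is the EXPTIME-hardness proved by Hirsch and McLean [6]. They deduce it from a general criterion, which asks only for an embedding of the binary tree in which adjacency can be recognised by avoiding a forbidden set. They give no upper bound for any frame that meets the criterion.

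In this paper we show that their criterion is optimal, even among the frames $\mathbb M_B$. After recalling some background in Section 2, we prove in Section 3 that every countable bounded preorder is a p-morphic image of $\mathbb O^4$, for past and future simultaneously (Theorem 3.1). In Section 4 we deduce that a large family of frames $\mathbb M_B$ meet the criterion and have the EXPTIME-complete logic $\mathbf{S4.2}_t$ (Theorem 4.1 and Corollary 4.2). We know of no earlier decidability result or axiomatisation for the temporal logic of any $\mathbb M_B$ with $m\ge2$.

The family includes $\mathbb O^n$ for all $n\geq4$. For each $m\geq4$ it also includes the spacetimes of norms arbitrarily close to the Euclidean norm. So in those dimensions, no lower bound for the reflexive relation that survives all small changes of norm can go beyond EXPTIME. The Euclidean ball itself is not in the family, and we prove no new bound for it.

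In Section 5 we prove that the temporal logic of $\mathbb O^3$ is undecidable (Theorem 5.1). Hence the dimension in Theorem 3.1 cannot be lowered, and adding a space dimension can turn an undecidable logic into a decidable one. We end with some open problems in Section 6.

## 2 The logic $\mathbf{S4.2}_t$ and the tree criterion

The logic $\mathbf{S4.2}_t$ is the least normal temporal logic containing
$$p\to\mathbf Fp,\qquad \mathbf{FF}p\to\mathbf Fp,\qquad \mathbf{FG}p\to\mathbf{GF}p,\qquad \mathbf{PH}p\to\mathbf{HP}p.$$

Call a preorder *directed* if any two points have both an upper and a lower bound, and *bounded* if it has a point below all points and a point above all points. A *p-morphism* is an order-preserving map $\pi\colon V\to W$ between preorders such that, for every $x\in V$, each $w\geq\pi(x)$ is the image of some $y\geq x$, and each $w\le\pi(x)$ is the image of some $y\le x$. If $\pi$ is surjective, then pulling back valuations shows that every formula satisfiable in $W$ is satisfiable in $V$.

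The following facts are standard applications of filtration and of Pratt's elimination method [9]. We include the argument for convenience.

**Proposition 2.1.** *For a formula $\varphi$, the following are equivalent, and can be decided in exponential time.*

1. *$\varphi$ is $\mathbf{S4.2}_t$-consistent.*
2. *$\varphi$ is satisfiable in a directed preorder.*
3. *$\varphi$ is satisfiable in a finite bounded preorder.*

*Proof.* By the Sahlqvist completeness theorem [2], $\mathbf{S4.2}_t$ is sound and complete for preorders that are confluent towards both the future and the past. These are exactly the disjoint unions of directed preorders. So 1 and 2 are equivalent. Clearly 3 implies 2.

A *type* is a set of subformulas of $\varphi$ that respects the Boolean connectives and that, whenever it contains $\psi$, contains whichever of $\mathbf F\psi$ and $\mathbf P\psi$ are subformulas of $\varphi$. Put $\Gamma\le\Delta$ if every formula $\mathbf F\psi$ in $\Delta$ is in $\Gamma$ and every formula $\mathbf P\psi$ in $\Gamma$ is in $\Delta$. Call a set $X$ of types *saturated* if, whenever $\mathbf F\psi\in\Gamma\in X$, some $\Delta\geq\Gamma$ in $X$ contains $\psi$, and dually for $\mathbf P$. By induction on formulas, a saturated set is a model in which the subformulas true at a type are exactly its members.

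The types realised in a model on a directed preorder form a finite, saturated, directed set, which is therefore bounded. So 2 implies 3.

To decide 3, try each pair of types $\Gamma_0\le\Gamma_1$. Start with all types between them, and repeatedly delete types that lack a witness. This leaves the largest saturated subset. Accept if, for some pair, the survivors include $\Gamma_0$, $\Gamma_1$ and a type containing $\varphi$. This takes exponential time. ∎

Here is the criterion of Hirsch and McLean. The relation $R$ is allowed to be reflexive.

**Theorem 2.2** ([6, Theorem 3.1]). *Let $(V,R)$ be a transitive, confluent frame and let $\mathcal B$ be the infinite complete binary tree. Suppose there are a map $x\mapsto x'$ from $\mathcal B$ to $V$ and a set $F\subseteq V$ such that distinct nodes $x,y$ are adjacent exactly when*
$$\exists z\,\big(x'Rz\ \wedge\ y'Rz\ \wedge\ \forall w\,(wRz\to w\notin F)\big).$$
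*Then satisfiability of temporal formulas over $(V,R)$ is EXPTIME-hard.*

## 3 Mapping four dimensions onto bounded preorders

This section proves our main construction.

**Theorem 3.1.** *For every countable bounded preorder $W$ there is a surjective p-morphism $\mathbb O^4\to W$.*

The idea is to split $\mathbb R^4$ into two planes. Moving to the future in the first plane extends a string $s$, and moving to the past in the second extends a string $t$. A table indexed by pairs $(s,t)$ specifies an element of $W$. It is built so that extending $s$ can produce any larger value, and extending $t$ any smaller value.

A tree of strings can be represented in a strip of the plane, but not in the whole plane, which is directed. We therefore use infinitely many copies of the table. Points outside these copies get the greatest or least value, and we must make sure that they too see all the values they should.

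Until the last paragraph of the section, $W$ is a countable *partial order* with least element $\bot$ and greatest element $\top$. Let $T$ be the set of finite strings of natural numbers, with prefix order $\sqsubseteq$ and empty string $\varepsilon$.

**Lemma 3.2.** *There are maps $g_k\colon T\times T\to W$, for $k\in\mathbb N$, such that the following hold for all $k$, $s$ and $t$.*

- **(a)** *$g_k$ preserves order in its first argument and reverses order in its second.*
- **(b)** *Every $w\geq g_k(s,t)$ equals $g_k(sn,t)$ for some $n\in\mathbb N$, and every $w\le g_k(s,t)$ equals $g_k(s,tn)$ for some $n\in\mathbb N$.*
- **(c)** *$g_k(s,t0^e)=\bot$ for all sufficiently large $e$.*
- **(d)** *$g_0(\varepsilon,t)=\bot$, and $g_k(s,\varepsilon)=\top$ if $k\geq1$.*

*Proof.* We build a table $g$ in stages. At each stage it has finite prefix-closed sets of rows and columns, and satisfies (a). Initially its only entry is $g(\varepsilon,\varepsilon)=\bot$. In the following operations, $s$ is an existing row and $t$ an existing column.

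1. Add a missing row $sn$, with all entries $\top$.
2. Add a missing column $tn$, with all entries $\bot$.
3. Given $w\geq g(s,t)$, add a missing row $sn$ with $n\geq1$. Its entry in column $t'$ is $w$ if $t\sqsubseteq t'$, and $\top$ otherwise.
4. Given $w\le g(s,t)$, add a missing column $tn$ with $n\geq1$. Its entry in row $s'$ is $w$ if $s\sqsubseteq s'$, and $\bot$ otherwise.

Each operation preserves (a). In operation 3, for example, the new row reverses order and has no extension among the existing rows. It also dominates row $s$, because $t\sqsubseteq t'$ implies $g(s,t')\le g(s,t)\le w$. Operation 4 is dual, and the other two are immediate.

Enumerate the triples $(s,t,w)\in T\times T\times W$. For each in turn, use operations 1 and 2 to make $s$ a row and $t$ a column, and then perform whichever of operations 3 and 4 apply. The resulting table satisfies (a) and (b). A column ending in $0$ can only be added by operation 2, and all but finitely many of the columns $t0^e$ are added after row $s$. This gives (c).

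Put $g_0=g$. Choose $n$ with $g(n,\varepsilon)=\top$, and put $g_k(s,t)=g(ns,t)$ for $k\geq1$. These maps inherit (a)–(c), and (d) follows from (a). ∎

Let $S$ be the set of closed real intervals with length in $(0,1]$. For $c<d$, the map
$$p\longmapsto\Big[\frac{p_1}{d-c},\ \frac{d-p_2}{d-c}\Big]\tag{1}$$
is an isomorphism from the strip $\{p\in\mathbb O^2:c\le p_1+p_2<d\}$ onto $(S,\supseteq)$. The lower edge of the strip corresponds to the intervals of length $1$.

Mapping a region of the plane onto a tree is an idea of Goldblatt [3], and Cantor sets occur in the shuffles of [7]. The next lemma uses both devices, together with limit stages at which the string is reset and a counter $\lambda$ increases.

**Lemma 3.3.** *There are maps $\sigma,\tau\colon S\to T$ and $\lambda\colon S\to\mathbb N$ with the following properties, where $u$ and $u'$ range over $S$.*

- **(i)** *If $u'\subseteq u$, then $\sigma(u)\sqsubseteq\sigma(u')$ and $\lambda(u)\le\lambda(u')$. If also $\lambda(u)=\lambda(u')$, then $\tau(u)\sqsubseteq\tau(u')$.*
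- **(ii)** *For all $u$ and $n$, some $u'\subseteq u$ has $\sigma(u')=\sigma(u)n$, and some $u'\subseteq u$ has $\lambda(u')=\lambda(u)$ and $\tau(u')=\tau(u)n$.*
- **(iii)** *If $u$ has length $1$, then $\sigma(u)=\varepsilon$.*
- **(iv)** *For all $u$, some $u'\subseteq u$ has $\lambda(u')=\lambda(u)+1$ and $\tau(u')=\varepsilon$.*
- **(v)** *If $\lambda(u)>0$, there is $t\in T$ such that, for every $e$, some $u'\supseteq u$ has $\lambda(u')=\lambda(u)-1$ and $\tau(u')=t0^e$.*

*Proof.* A *gap* is the closure of an interval removed in the construction of the middle-thirds Cantor set. The gaps are pairwise disjoint. A gap of length $3^{-e}$ has *kind* $n$ if $2^n$ is the largest power of $2$ dividing $e$. In particular, the central gap has kind $0$. We use the following observation.

> $(*)$ A nondegenerate closed subinterval of $[0,1]$ that lies in no gap contains gaps of every kind.

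Indeed, its interior meets the Cantor set, so it contains gaps of length $3^{-e}$ for all large $e$. The same statement holds for subintervals of $\mathbb R$ and integer translates of gaps.

We define a family of intervals called *nodes*. Each has an *address* $(k,t)\in\mathbb N\times T$, and we call $k$ its *level*.

- The line $\mathbb R$ is a node with address $(0,\varepsilon)$. Its children are the integer translates of the gaps.
- Let $I$ be a bounded node with address $(k,t)$. Choose an increasing homeomorphism $[0,1]\to I$ that takes the central gap to the interval concentric with $I$ of length $(1-2^{-|t|-1})|I|$. The children of $I$ are the images of the gaps.
- A child of kind $n$ of a node with address $(k,t)$ is a node with address $(k,tn)$.
- Let $I$ be a bounded node of level $k$. Let $I^*$ be the intersection of the chain obtained from $I$ by repeatedly taking the central child. Then $I^*$ is a node with address $(k+1,\varepsilon)$. It is nondegenerate because $\prod_{e\geq1}(1-2^{-e})>0$.

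By induction on $k$, two nodes of level $k$ that meet are equal or related by descent. For the inductive step, let $I$ and $J$ have level $k$. If $J$ meets $I^*$, then it meets every member of the central chain from $I$. It is therefore an ancestor of all sufficiently late members, and properly contains $I^*$. It follows that two intervals $I^*$ and $J^*$ are equal or disjoint, which gives the claim for level $k+1$. The argument also shows that addresses are unique, and that a node meeting a node of lower level is properly contained in it.

Every $u\in S$ lies in a smallest node. To see this, note that a child of a bounded node with address $(k,\varepsilon)$ has at most half its length. So nodes of level $k\ge1$ have length at most $2^{-k}$, and there is a greatest $k$ such that $u$ lies in a node of level $k$. The nodes of that level containing $u$ form a branch. A noncentral child of a bounded node has at most a quarter of its length, so an infinite such branch would eventually take only central children. Then $u$ would lie in some $I^*$ of level $k+1$. Hence the branch is finite.

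Let $(\lambda(u),\tau(u))$ be the address of the smallest node containing $u$. The assertions about $\lambda$ and $\tau$ in (i) follow from the way nodes are nested. By $(*)$, the interval $u$ contains children of this smallest node of every kind, which gives (ii) for $\lambda$ and $\tau$. If $I$ is one of these children, then $u'=I^*$ gives (iv). For (v), the interval $u$ lies in $I^*$ for some bounded node $I$ with an address $(\lambda(u)-1,t)$, and the central chain from $I$ supplies the intervals $u'$.

To define $\sigma$, repeat the construction with affine homeomorphisms and without the nodes $I^*$. A node at depth $e\ge1$ now has length at most $3^{-e}$, so smallest nodes again exist. Let $\sigma(u)$ be the string of the smallest node containing $u$. Then (i) and (ii) hold as before, and (iii) holds because every bounded node has length less than $1$. ∎

*Proof of Theorem 3.1.* Negating the last two coordinates, we regard $\mathbb O^4$ as the set of pairs $(p,q)\in\mathbb O^2\times\mathbb O^2$, with
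$$(p,q)\le(p',q')\iff p\le p'\text{ and }q'\le q.$$

We assign to each of $p$ and $q$ a string and a *rank* in $\mathbb Z\times\mathbb N$. Ranks are ordered lexicographically.

- The rank $r(p)$ is the unique $(i,k)$ with $i-2^{-k}\le p_1+p_2<i-2^{-k-1}$. If $u$ is the interval corresponding to $p$ under (1) for this strip, put $s(p)=\sigma(u)$.
- Let $j=\lfloor q_1+q_2\rfloor$, and let $u$ correspond to $q$ under (1) for the strip $j\le q_1+q_2<j+1$. Put $\bar r(q)=(j,\lambda(u))$ and $t(q)=\tau(u)$.

Both rank functions preserve order on $\mathbb O^2$. By (i), so do $s$ and $t$ among points of a fixed rank. Moving $p$ diagonally, we can increase it to the lower edge of any strip of greater rank, or decrease it into any strip of smaller rank.

Define
$$\pi(p,q)=\begin{cases}\top&\text{if }r(p)>\bar r(q),\\ g_k(s(p),t(q))&\text{if }r(p)=\bar r(q)=(i,k),\\ \bot&\text{if }r(p)<\bar r(q).\end{cases}$$

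*The map preserves order.* Let $(p,q)\le(p',q')$. There is nothing to prove if $r(p)<\bar r(q)$ or $r(p')>\bar r(q')$. Otherwise
$$\bar r(q)\le r(p)\le r(p')\le\bar r(q')\le\bar r(q),$$
so the four ranks coincide. Then $s(p)\sqsubseteq s(p')$ and $t(q')\sqsubseteq t(q)$, and (a) applies.

*Every point has strict witnesses.* We show that each $w\geq\pi(p,q)$ is taken at a point above and distinct from $(p,q)$, and that each $w\le\pi(p,q)$ is taken at a point below and distinct from $(p,q)$. Write $\bar r(q)=(j,l)$.

*Case 1: $r(p)=\bar r(q)$.* By (ii), we can increase $p$ so as to append any given number to $s(p)$, without changing its rank. Likewise we can increase $q$ so as to append any given number to $t(q)$. The first move goes strictly up in $\mathbb O^4$ and the second goes strictly down. Now apply (b).

*Case 2: $r(p)>\bar r(q)$.* Every point above $(p,q)$ has value $\top$. For the other direction, it suffices to find a point below $(p,q)$ that falls under Case 1 and has value $\top$. Since $r(p)\geq(j,l+1)$, there is $p'\le p$ of rank $(j,l+1)$. By (iv), there is $q'\geq q$ of rank $(j,l+1)$ with $t(q')=\varepsilon$. Then $\pi(p',q')=\top$ by (d).

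*Case 3: $r(p)<\bar r(q)$.* Dually, it suffices to find a point above $(p,q)$ that falls under Case 1 and has value $\bot$.

If $l=0$, choose $p'\geq p$ on the lower edge of the strip of rank $(j,0)$. By (iii) and (d), we have $\pi(p',q)=g_0(\varepsilon,t(q))=\bot$.

If $l>0$, choose $p'\geq p$ of rank $(j,l-1)$. Take a string $t$ as in (v) for the interval of $q$. By (c), there is $e$ with $g_{l-1}(s(p'),t0^e)=\bot$. By (v), some $q'\le q$ has rank $(j,l-1)$ and string $t0^e$. Then $\pi(p',q')=\bot$.

Thus $\pi$ is a p-morphism. It takes the value $\top$, and hence every value.

Finally, let $W$ be any countable bounded preorder. Construct $\pi$ for its partial order of clusters, and return to the original coordinates of $\mathbb O^4$. For each cluster $K$, choose $\chi_K\colon\mathbb R\to K$ taking every value in $K$ on a dense set. The map
$$x\longmapsto\chi_{\pi(x)}(x_1+x_2+x_3+x_4)$$
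preserves order. If $K\geq\pi(x)$, strict witnesses give distinct points $y,z$ with $x\le y\le z$ and $\pi(y)=\pi(z)=K$. On the segment from $y$ to $z$, the map $\pi$ is constant and the coordinate sum strictly increases. So every element of $K$ is taken there. The argument for the past is the same, and surjectivity follows as before. ∎

## 4 Flat spacetime frames

We now transfer the construction to other light cones. The condition we need on $B$ is the following.

> $(\dagger)$ There are points $v_1,\dots,v_4\in B$ and affine functions $f_1,\dots,f_4$, nonnegative on $B$, such that $f_i(v_j)=0$ if and only if $i\neq j$.

**Theorem 4.1.** *Let $B$ be a convex body satisfying $(\dagger)$. Then $\mathbb M_B$ satisfies the hypothesis of Theorem 2.2, its temporal logic is $\mathbf{S4.2}_t$, and its validity problem is EXPTIME-complete.*

*Proof.* Scale the functions so that $f_i(v_i)=1$. Let $L\colon\mathbb R^{m+1}\to\mathbb R^4$ be the linear map with $L(v,1)=(f_1(v),\dots,f_4(v))$ for all $v\in\mathbb R^m$. It maps the future cone of the origin into the nonnegative orthant. It maps it onto the orthant, since the $L(v_j,1)$ are the standard basis vectors. So $L$ is a surjective p-morphism $\mathbb M_B\to\mathbb O^4$. By Theorem 3.1, every countable bounded preorder is a p-morphic image of $\mathbb M_B$.

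The frame $\mathbb M_B$ is a directed partial order, because its future cone is convex and has nonempty interior. By Proposition 2.1, the formulas satisfiable in it are therefore exactly the $\mathbf{S4.2}_t$-consistent ones, and satisfiability is in EXPTIME.

To embed the binary tree $\mathcal B$, let $W$ consist of its nodes, its edges, and bounds $\bot$ and $\top$, with each node placed below the edges incident with it. Take a surjective p-morphism $\pi\colon\mathbb M_B\to W$ and put $F=\pi^{-1}(\top)$. We choose $x'\in\pi^{-1}(x)$ for each node $x$, starting arbitrarily at the root. Given $x'$ and a child $y$ of $x$, choose $z\geq_B x'$ that maps to the edge $xy$, and then $y'\le_B z$ that maps to $y$.

No point below this $z$ lies in $F$. Conversely, if $x\ne y$ and a common upper bound of $x'$ and $y'$ lies outside $F$, then it maps to an edge joining $x$ and $y$. So Theorem 2.2 applies. As EXPTIME is closed under complement, validity is EXPTIME-complete. ∎

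A *quotient* of a polytope is an interval in its face lattice. Meisinger, Kleinschmidt and Kalai [8] proved, with computer assistance, that every polytope of dimension at least nine has a quotient isomorphic to the face lattice of a tetrahedron. We use their theorem only for item 3 below.

**Corollary 4.2.** *The conclusions of Theorem 4.1 hold when the convex body $B\subseteq\mathbb R^m$ is*

1. *a simplex, with $m\geq3$;*
2. *a simple or simplicial polytope, such as the unit ball of $\ell_\infty$ or $\ell_1$, with $m\geq4$;*
3. *any polytope, with $m\geq9$.*

*Moreover, for every $m\geq4$ and $\eta>0$, they hold for the unit ball of some norm on $\mathbb R^m$ satisfying $\|x\|_2\le\|x\|\le(1+\eta)\|x\|_2$.*

*Proof.* In each of the three cases, $B$ has a tetrahedral quotient. For a simplex or simplicial polytope, take the faces of a three-dimensional face. For a simple polytope, take the faces containing a given $(m-4)$-dimensional face. For item 3, use [8].

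Number the atoms $A_j$ and coatoms $C_i$ of the quotient so that $A_j\subseteq C_i$ exactly when $i\neq j$. Choose $v_j$ in the relative interior of $A_j$. Choose $f_i$ nonnegative on $B$ and vanishing there exactly on $C_i$. This gives $(\dagger)$.

For the last assertion, let $U$ be the Euclidean unit ball and let $\delta>0$ be small. Since $m\geq4$, the section $U\cap\{x_m=1-\delta\}$ contains a tetrahedron $\Delta$, with vertices $v_1,\dots,v_4$ say. Let $B$ be the convex hull of
$$\Delta\ \cup\ (-\Delta)\ \cup\ \{x\in U:|x_m|\le1-2\delta\}.$$
Then $B=-B$ and $(1-2\delta)U\subseteq B\subseteq U$, so the norm of $B$ satisfies the required inequalities.

Extend the barycentric coordinates of $\Delta$ to affine functions $b_i$ on $\mathbb R^m$, and put $f_i(x)=b_i(x)+N(1-\delta-x_m)$. For large $N$, each $f_i$ is nonnegative on the three displayed sets, and hence on $B$. Again $(\dagger)$ holds. ∎

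## 5 Reduction from tiling in three dimensions

**Theorem 5.1.** *The temporal logic of $\mathbb O^3$ is undecidable.*

We reduce from the problem of whether a finite set of Wang tile types tiles $\mathbb Z^2$, which is undecidable [1]. By König's lemma, tiling $\mathbb Z^2$ is equivalent to tiling $\mathbb N^2$.

Our formula describes the partition of $\mathbb R^3$ into unit cubes. The work lies in showing that every model of this description contains a grid of boxes. In three dimensions, unending branching of the kind used in Section 3 would produce a limit point whose witnesses are confined to three lines, and we exclude this by demanding four incomparable witnesses.

The *height* of $v\in\mathbb Z^3$ is $\operatorname{ht}v=v_1+v_2+v_3$. Identify two vectors if they have the same height and are congruent modulo $100$ in each coordinate. The classes with height in $[-30,30]$ are the *proper labels*. (The constants are merely large enough for what follows.) Put $a\le b$ if $b=a+v$ for some $v\in\mathbb N^3$. Such a $v$ has entries at most $60$, so it is unique, and we denote it by $b-a$. Adding bounds $\bot$ and $\top$, of heights $-\infty$ and $+\infty$, gives a finite partial order $Q$ of *labels*.

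Distinct labels of equal height are incomparable. Uniqueness of differences also gives
$$c\le a\le b\ \Longrightarrow\ b-a\le b-c\text{ coordinatewise,}\tag{2}$$
for proper labels $a,b,c$.

A *labelling* is an order-preserving map $\pi\colon\mathbb O^3\to Q$ with the following properties.

- **(L1)** If $\pi(x)$ is proper, every proper label above $\pi(x)$ is taken above $x$, and every proper label below $\pi(x)$ is taken below $x$.
- **(L2)** If $\pi(x)=\top$, at least four labels of height $29$ are taken below $x$. If $\pi(x)=\bot$, at least four labels of height $-29$ are taken above $x$.

The *standard labelling* sends $x$ to the class of $\lfloor x\rfloor=(\lfloor x_1\rfloor,\lfloor x_2\rfloor,\lfloor x_3\rfloor)$, or to $\top$ or $\bot$ when this vector is too high or too low. It satisfies (L2) because a vector of height $31$ lies above six inequivalent vectors of height $29$, and dually.

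For the next four lemmas, fix an arbitrary labelling $\pi$. Since $x\mapsto-\pi(-x)$ is also a labelling, each lemma has a time-reversed dual. The height of a point means the height of its label. We write $e_1,e_2,e_3$ for the standard basis, $x\ll y$ for strict inequality in all coordinates, and $x[i:=\xi]$ for $x$ with its $i$th coordinate replaced by $\xi$. A *box* is a product of three nonempty intervals, which may be unbounded or singletons. For $E\subseteq\{1,2,3\}$, put
$$D_E(x)=\{y\geq x:\pi(y)=\pi(x),\text{ and }y_i=x_i\text{ for all }i\notin E\}.$$

**Lemma 5.2.** *Let $\pi(x)=a$, where $|\operatorname{ht}a|\le28$, and let $E\subseteq\{1,2,3\}$. Then $D_E(y)$ is a box for some $y\in D_E(x)$.*

*Proof.* We use induction on $|E|$, the case $E=\emptyset$ being trivial. Say that $i\in E$ is *free* at $z\in D_E(x)$ if $y[i:=y'_i]\in D_E(z)$ for all $y,y'\in D_E(z)$.

Suppose that some $i$ is free at some $z$. By induction, $D_{E\setminus\{i\}}(y)$ is a box for some $y\in D_{E\setminus\{i\}}(z)$. By freeness, $D_E(y)$ is obtained from this box by replacing its $i$th side with the $i$th projection of $D_E(y)$, which is an interval. So we are done.

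Now suppose, for a contradiction, that no coordinate is free at any point of $D_E(x)$. We build a sequence $x=x^0\le x^1\le\cdots$ in $D_E(x)$, treating the coordinates in $E$ cyclically. Suppose stage $k$ treats $i$. Choose $y,y^k\in D_E(x^k)$ such that $y[i:=y^k_i]\notin D_E(x^k)$. This point has label strictly above $a$, so every point of $D_E(y)$ has $i$th coordinate less than $y^k_i$. Choose $x^{k+1}\in D_E(y)$ with $i$th coordinate within $2^{-k}$ of the supremum of that coordinate on $D_E(y)$.

The sequence is bounded, so it has a limit $q$, and $q_i\le y^k_i$ whenever stage $k$ treats $i$. If $q$ had label $a$, the choice of the $x^{k+1}$ would give $D_E(q)=\{q\}$, making every coordinate in $E$ free at $q$. So $c=\pi(q)$ is strictly above $a$.

There are four pairwise incomparable labels, all taken below $q$, of which none is below $a$. If $c=\top$, this follows from (L2). Otherwise, choose $\alpha$ with $(c-a)_\alpha>0$, and let $\beta,\gamma$ be the other two indices. By (L1) and (2), the labels
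$$c-je_\beta-(3-j)e_\gamma\qquad(0\le j\le3)$$
will do.

The points below $q$ that differ from it in at most one coordinate form a union of three chains. Hence some $r\le q$ with $\pi(r)\not\le a$ differs from $q$ in at least two coordinates. We can then choose $i\in E$ such that $r_j<q_j$ for all $j\in E\setminus\{i\}$. At a sufficiently late stage $k$ treating $i$, we have

- $r_j\le x^k_j\le y^k_j$ for $j\in E\setminus\{i\}$;
- $r_j\le q_j=y^k_j$ for $j\notin E$;
- $r_i\le q_i\le y^k_i$.

So $\pi(r)\le\pi(y^k)=a$, a contradiction. ∎

**Lemma 5.3.**

1. *Let $\pi(y)=a$, where $|\operatorname{ht}a|\le28$, and suppose $D_{\{1,2,3\}}(y)$ is a box. Then $a+e_1$, $a+e_2$ and $a+e_3$ are taken on the three positive axis-parallel rays from $y$, one on each, in some order.*
2. *Let $h$ be an integer with $|h|\le20$, and let $q\in\mathbb R^3$. If every point $x\ll q$ has height at most $h$, then some point $x\gg q$ has height at most $h+6$.*

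*Proof.* For 1, take $z\geq y$ with label $a+e_\alpha$. Since $z$ is outside the box, so is $y[i:=z_i]$ for some $i$. This point lies between $y$ and $z$, so it has label $a+e_\alpha$. The three labels are pairwise incomparable, so they occur on different rays.

For 2, Lemma 5.2 and part 1 let us move up from any point with height in $[-28,28]$ so as to increase the height by exactly one and strictly increase any chosen coordinate. Doing this three times shows that a point $x$ with height $h'\in[-26,26]$ has a point $y\gg x$ of height $h'+3$. Dually, it has a point $y\ll x$ of height $h'-3$.

Suppose $q$ has height at least $h+4$. By (L1) and (L2), some point below $q$ has height exactly $h+4$. Then some $x\ll q$ has height $h+1$, contrary to the hypothesis. So $q$ has height at most $h+3$. By (L1) and (L2) again, some point above $q$ has height exactly $h+3$, and so some $x\gg q$ has height $h+6$. ∎

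A *cell* with label $a$ is a class of the equivalence relation on $\pi^{-1}(a)$ generated by comparability.

**Lemma 5.4.** *Every cell with height in $[-3,3]$ is a box.*

*Proof.* Let $|\operatorname{ht}a|\le3$. We claim that if three corners of an axis-parallel rectangle have label $a$, then so does the fourth.

This is clear when the three include the least and greatest corners. By duality and symmetry of the axes, it remains to treat a rectangle $R$ in a plane $\Pi=\{u:u_3=\zeta\}$ in which all corners except the greatest have label $a$. Suppose the greatest corner has a different label.

Let $q$ be the supremum of the points with label $a$ on the increasing diagonal of $R$. Every $x\ll q$ is below a point with label $a$. So by Lemma 5.3, some point $x\gg q$ has height at most $\operatorname{ht}a+6$. Below this point there is a point of the diagonal whose label is not $a$. Thus, if we choose $z\in R$ with label $b>a$ of least possible height, then
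$$\operatorname{ht}a<\operatorname{ht}b\le\operatorname{ht}a+6.$$

A point of $R$ below $z$ has label $a$ or $b$. A point of $\Pi\setminus R$ below $z$ is below one of the two side corners of $R$, so its label is at most $a$. Consequently the set
$$J=\{u\in\Pi:u\le z,\ \pi(u)=b\}$$
is contained in $R$, and contains every point of $\Pi$ below $z$ whose label is not below $a$. By the dual of Lemma 5.2 with $E=\{1,2\}$, we may lower $z$ within $J$ so that $J$ becomes a box. Let $(c_1,c_2,\zeta)$ be the infimum of $J$. It lies in the closure of $J$.

Choose $\alpha$ with $(b-a)_\alpha>0$, and let $\beta,\gamma$ be the other indices. For each $u\in J$, choose $w,w'\le u$ with labels $b-7e_\beta$ and $b-7e_\gamma$, and put $\mu(u)=\min(w_3,w'_3)$. By (2), neither label is below $a$. Hence $(w_1,w_2,\zeta)$ and $(w'_1,w'_2,\zeta)$ both lie in $J$.

It follows that $(c_1,c_2,\mu(u))$ is below both $w$ and $w'$. By (2), its height is at most $\operatorname{ht}b-14$. On the other hand, $(u_1,u_2,\mu(u))$ is above one of $w$ and $w'$, so its height is at least $\operatorname{ht}b-7$.

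Put $q'=(c_1,c_2,\sup_{u\in J}\mu(u))$, noting that the supremum is at most $\zeta$. Every $x\ll q'$ is below some $(c_1,c_2,\mu(u))$, so has height at most $\operatorname{ht}b-14$. Every $x\gg q'$ is above $(u_1,u_2,\mu(u))$ for $u$ sufficiently near the infimum of $J$, so has height at least $\operatorname{ht}b-7$. This contradicts Lemma 5.3 with $h=\operatorname{ht}b-14$, and proves the claim.

For $x$ with label $a$, let $I_i(x)$ be the interval $\{\xi:\pi(x[i:=\xi])=a\}$. By the claim, these three intervals are unchanged when we alter one coordinate of $x$ while keeping its label. Comparable points with label $a$ are linked by at most three such moves, so the intervals are constant on each cell. The cell of $x$ is therefore contained in $I_1(x)\times I_2(x)\times I_3(x)$. Conversely, every point of this box is reached from $x$ by three such moves. ∎

Say that an interval $I'$ *follows* an interval $I$, and that $I$ *precedes* $I'$, if every point of $I$ is less than every point of $I'$ and $I\cup I'$ is an interval.

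**Lemma 5.5.** *Let $A$ be a cell with label $a$, where $|\operatorname{ht}a|\le2$. For each $i$ there is a unique cell $A^{+i}$ obtained by replacing the $i$th side of $A$ with an interval that follows it. These three cells have labels $a+e_1$, $a+e_2$, $a+e_3$, in some order. Dually, there are cells $A^{-i}$.*

*Proof.* Fix $i$ and let $x\in A$. By Lemma 5.4, the set $D_{\{1,2,3\}}(x)$ is a box. So by Lemma 5.3, the positive ray from $x$ in direction $i$ passes from $A$ directly into a cell of height $\operatorname{ht}a+1$.

If $x\le y$ in $A$, choose $\xi$ for which $x[i:=\xi]$ and $y[i:=\xi]$ both lie in their respective next cells. These points are comparable and have equal height, so the two cells are the same. Since $A$ is a box, any two of its points have an upper bound in $A$. Thus the next cell is a single cell $A'$, independent of $x$. It is a box, its $i$th side follows that of $A$, and its other sides contain those of $A$.

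By the dual argument, all negative rays from $A'$ in direction $i$ pass directly into a single cell, which must be $A$. So the other sides of $A$ and $A'$ are equal, and we take $A^{+i}=A'$. It is unique because two intervals following the same interval overlap. The assertion about labels is part 1 of Lemma 5.3. ∎

Given a finite set $\mathcal T$ of tile types, we use a variable $\mathit{lab}_a$ for each $a\in Q$ and a variable $\mathit{tile}_X$ for each $X\in\mathcal T$. On $\mathbb O^3$, the operator $\mathbf{GH}$ is the universal modality. Let $\phi_{\mathcal T}$ be $\mathbf{GH}$ applied to the conjunction of the following.

**I.** Exactly one label variable and exactly one tile variable hold.

**II.** Labels preserve order: for each $a\in Q$,
$$\mathit{lab}_a\to\mathbf G\bigvee_{b\geq a}\mathit{lab}_b.$$

**III.** Condition (L1): for proper $a\le b$,
$$(\mathit{lab}_a\to\mathbf F\,\mathit{lab}_b)\wedge(\mathit{lab}_b\to\mathbf P\,\mathit{lab}_a).$$

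**IV.** Condition (L2): with $Z$ ranging over the four-element sets of labels of height $29$,
$$\Big(\mathit{lab}_\top\to\bigvee_Z\bigwedge_{a\in Z}\mathbf P\,\mathit{lab}_a\Big)\wedge\Big(\mathit{lab}_\bot\to\bigvee_Z\bigwedge_{a\in Z}\mathbf F\,\mathit{lab}_{-a}\Big).$$

**V.** A cell of height $0$ carries a single tile: for $\operatorname{ht}a=0$ and $X\in\mathcal T$,
$$\mathit{lab}_a\wedge\mathit{tile}_X\to\mathbf G(\mathit{lab}_a\to\mathit{tile}_X).$$

**VI.** Horizontal neighbours match: for $\operatorname{ht}b=1$ and $\mathit{right}(X)\neq\mathit{left}(Y)$,
$$\neg\big(\mathit{lab}_b\wedge\mathbf P(\mathit{lab}_{b-e_1}\wedge\mathit{tile}_X)\wedge\mathbf P(\mathit{lab}_{b-e_3}\wedge\mathit{tile}_Y)\big).$$

**VII.** Vertical neighbours match: for $\operatorname{ht}b=1$ and $\mathit{up}(X)\neq\mathit{down}(Y)$,
$$\neg\big(\mathit{lab}_b\wedge\mathbf P(\mathit{lab}_{b-e_2}\wedge\mathit{tile}_X)\wedge\mathbf P(\mathit{lab}_{b-e_3}\wedge\mathit{tile}_Y)\big).$$

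*Proof of Theorem 5.1.* The formula $\phi_{\mathcal T}$ is computable from $\mathcal T$. We check that it is satisfiable in $\mathbb O^3$ exactly when $\mathcal T$ tiles the plane.

*From a tiling to a model.* Use the standard labelling, and give $x$ the tile at $(\lfloor x_1\rfloor,\lfloor x_2\rfloor)$. Conditions I–IV hold. Comparable points of height $0$ have the same integer parts, which gives V. If $x$ has a label $b$ of height $1$ and $y\le x$ has label $b-e_i$, then $\lfloor y\rfloor=\lfloor x\rfloor-e_i$. So VI and VII follow from the matching of adjacent tiles.

*From a model to a tiling.* By I–IV, a model determines a labelling. By (L1) and (L2), there is a cell $A_0$ of height $0$. All cells used below have height $0$, $1$ or $2$, so Lemma 5.5 applies to them.

The operations $A\mapsto A^{+i}$ and $A\mapsto A^{-i}$ are mutually inverse. Operations in different directions commute: the two resulting boxes have overlapping sides in each coordinate, so they are the same cell.

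For a cell $A$ with label $a$, let $\theta_A$ be the permutation such that $A^{+i}$ has label $a+e_{\theta_A(i)}$. If $A$ has height $0$ and $i\neq j$, then $(A^{+i})^{+j}=(A^{+j})^{+i}$ has height $2$ and has label above both $a+e_{\theta_A(i)}$ and $a+e_{\theta_A(j)}$. Its label is therefore $a+e_{\theta_A(i)}+e_{\theta_A(j)}$. So $\theta_{A^{+i}}$ agrees with $\theta_A$ at both indices $j\neq i$, and the two permutations are equal.

On cells of height $0$, define
$$\mathit{east}(A)=(A^{+1})^{-3},\qquad\mathit{north}(A)=(A^{+2})^{-3}.$$
These maps commute. They also preserve $\theta$, since $\mathit{east}(A)^{+3}=A^{+1}$ and $\mathit{north}(A)^{+3}=A^{+2}$. By permuting the axes of the model, we may assume that $\theta_{A_0}$ is the identity.

By I and V, each cell of height $0$ carries a single tile. Place at $(k,l)\in\mathbb N^2$ the tile carried by $A=\mathit{east}^k\mathit{north}^l(A_0)$. If $A^{+1}$ has label $b$, then each of its points is above a point of $A$, with label $b-e_1$, and above a point of $\mathit{east}(A)$, with label $b-e_3$. So VI makes horizontal neighbours match. The same argument with $A^{+2}$ and VII applies to vertical neighbours. Hence $\mathcal T$ tiles $\mathbb N^2$, and therefore $\mathbb Z^2$. ∎

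## 6 Open problems

1. Is the temporal logic of $\mathbb M_B$ equal to $\mathbf{S4.2}_t$ for every polytope $B$ of dimension at least three? Corollary 4.2 leaves cases in dimensions three to eight, including the three-dimensional cube.
2. With three space dimensions, are there norms arbitrarily close to the Euclidean norm for which the temporal logic is decidable?
3. Our upper bound concerns reflexive lightspeed-or-slower accessibility. What is the complexity for a simplicial light cone with at least three space dimensions when accessibility is irreflexive, or slower than light?
4. What is the degree of unsolvability of the temporal logic of $\mathbb O^3$?
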